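# A Short Proof of the Consistency–Robustness Trade-off for Facility Location Games with Candidate Locations

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit deterministic strategy-proof mechanisms that place one facility at a candidate location on the real line, given a prediction of the optimal location. Fang, Fang, Liu, Nong and Voudouris showed that consistency $\frac{3-\gamma}{1+\gamma}$ and robustness $\frac{3+\gamma}{1-\gamma}$ can be achieved together for $\gamma\in[0,1)$, and that this is optimal when the number of agents is unrestricted. Their result covers both the social cost of a desirable facility and the social utility of an obnoxious one. We give a short, self-contained proof with a single ratio estimate. Evaluated at two points, the estimate gives consistency and robustness, and its equality case gives the lower bound. The obnoxious game needs no separate analysis, because exchanging the two extreme candidates reduces it to the desirable game. The same lemmas recover the known bounds for the maximum cost and the minimum utility, and sharpen the dependence of the social cost on the prediction error.

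**Keywords** Facility location · Candidate locations · Predictions · Weighted median · Consistency · Robustness

## 1 Introduction

An algorithm that receives a prediction is usually judged by two numbers. Its *consistency* is its approximation ratio when the prediction is correct, and its *robustness* is its ratio when the prediction is arbitrary [8]. In mechanism design, the prediction concerns information held privately by the agents, and the designer must also ensure that they report this information truthfully.

Fang et al. [5] determined the best trade-off between these two numbers for a single facility on the line that must be built at one of a given set of candidate locations. They obtained the same curve whether the agents want the facility to be near or far, and proved the two results separately. We give a simpler proof, which also explains why the curves coincide.

### 1.1 Related Work

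**Mechanisms with Predictions.** Agrawal et al. [1] introduced the device of adding virtual agents at the predicted location. Fang et al. [5] adapted it to candidate locations, and the mechanisms analyzed here are theirs. Earlier, Istrate and Bonchiş [7] obtained the same curve for an obnoxious facility on a segment, with a lower bound for mechanisms that output an endpoint. Their consistency proof is a direct count of votes. Their robustness proof, like the analysis of the obnoxious game in [5], passes through auxiliary profiles and correction terms. Berger et al. [3] study the analogous trade-off for ordinal voting without incentive constraints.

**Facility Location Games and Voting.** The majority property of the median goes back to Black [4], and medians with fixed virtual voters to Moulin [9]. For candidate locations without predictions, the best deterministic ratio is 3 for both the social cost [6] and the maximum cost [10]. Our Lemma 2 is a two-candidate form of the link between truthful location mechanisms and ranking mechanisms studied by Feldman et al. [6]. Our Lemma 3 is an inequality of Anshelevich et al. [2] from metric distortion. We prove both in full.

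Voudouris [11] showed, by a direct argument, that optimal voting rules for desirable alternatives keep their guarantee of 3 for obnoxious ones. Reflecting *agents* to reverse their preferences is also a known device, although it does not preserve the objective (see [7, Section 3.1]). We exchange *outcomes* instead, which preserves the approximation ratio exactly.

### 1.2 Our Contribution

We reprove the main result of [5], which consists of Theorems 4, 5, 8 and 9 of that paper.

**Main Theorem** *Let $\gamma\in[0,1)$. On the real line with candidate locations, consider either the single facility game under the social cost or the single obnoxious facility game under the social utility.*

1. *There is a deterministic, anonymous and group strategy-proof mechanism that is $\frac{3-\gamma}{1+\gamma}$-consistent and $\frac{3+\gamma}{1-\gamma}$-robust.*
2. *If a deterministic strategy-proof mechanism is $\alpha$-consistent and $\beta$-robust for every number of agents, and $\alpha<\frac{3-\gamma}{1+\gamma}$, then $\beta\ge\frac{3+\gamma}{1-\gamma}$.*

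The proof in [5] uses two incentive arguments, four ratio computations and two lower-bound constructions. Ours uses one of each.

**Facility Location Game with Candidate Locations.** Part 1 follows from the agents on one side of a weighted median. They block every manipulation, and their number determines both guarantees through a single inequality. The equality case of that inequality supplies the hard instance for Part 2. We do not need the assumption of [5] that $\gamma n$ is an integer.

**Obnoxious Facility Location Game with Candidate Locations.** On two candidates, we give a bijection between the deterministic mechanisms of the two games that preserves incentives, consistency and robustness. It transfers both parts of the theorem at once. This removes the auxiliary profiles, the correction terms and the separate lower bounds of [5, 7].

The remaining objectives take a few lines each, so we include them. Sections 3.1 and 4.1 and Theorem 4 are not needed for the Main Theorem.

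### 1.3 Paper Organization

Section 2 fixes the model. Section 3 treats the desirable facility and Section 4 the obnoxious one. The Main Theorem is the union of Theorems 2, 3 and 6. Section 5 concludes.

## 2 Preliminaries

There are $n$ agents with private locations $\mathbf x=(x_1,\dots,x_n)\in\mathbb R^n$. The candidates form a nonempty compact set $M\subseteq\mathbb R$, with $a=\min M$ and $b=\max M$. For each $n$ and $M$, a *mechanism* maps the reports and a prediction $\hat o\in M$ to a location $f(\mathbf x,\hat o)\in M$. All mechanisms are deterministic. A mechanism is *anonymous* if permuting the reports never changes its output. We write
$$d(x,y)=|x-y|,\qquad T(y)=\sum_{i=1}^n d(x_i,y).$$

**The two games.** In the *facility location game*, $d(x_i,y)$ is the cost of agent $i$. The objective to minimize is the *social cost* $T(y)$ or the *maximum cost* $MC(y)=\max_i d(x_i,y)$. In the *obnoxious game*, $d(x_i,y)$ is her utility. The objective to maximize is the *social utility* $T(y)$ or the *minimum utility* $MU(y)=\min_i d(x_i,y)$. We denote an optimal candidate by $o$ and its value by $OPT$.

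**Strategyproofness.** A mechanism is *group strategy-proof* (GSP) if, for every prediction, no coalition can make all its members strictly better off by misreporting. It is *strategy-proof* (SP) if no single agent can do so.

**Consistency and robustness.** For $c\ge1$, an output is *$c$-approximate* if its cost is at most $c\cdot OPT$, or its utility is at least $OPT/c$. A mechanism is *$\alpha$-consistent* if its output is $\alpha$-approximate whenever $\hat o$ is optimal. It is *$\beta$-robust* if its output is always $\beta$-approximate. The *prediction error* is at most $\delta$ if $d(\hat o,o)\le\delta\cdot OPT$ under the maximum cost, or if $n\,d(\hat o,o)\le\delta\cdot OPT$ under the social cost.

**Support.** Agent $i$ *supports $y$ against $z$* if $d(x_i,y)\le d(x_i,z)$. By the triangle inequality, such an agent satisfies
$$d(y,z)\le 2\,d(x_i,z).\tag{1}$$

## 3 Single Facility Location Game

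One mechanism serves for both objectives. Fix any map $g:\mathbb R\to M$ that sends each point to a nearest candidate.

> **Mechanism 1**
>
> **Input:** Reports $\mathbf x$; candidates $M$; a prediction $\hat o\in M$; $\gamma\in[0,1)$.
> **Output:** A location $y\in M$.
>
> Put weight $1$ at each report and an extra weight $\gamma n$ at $\hat o$.
> Let $\mu$ be the largest point such that $[\mu,\infty)$ has weight at least $(1+\gamma)n/2$.
> **return** $y=g(\mu)$.

The point $\mu$ is the upper weighted median. For any $t$, we have $\mu\ge t$ exactly when $[t,\infty)$ carries at least half of the total weight, and $\mu\le t$ exactly when $(-\infty,t]$ carries more than half. Hence each of the two closed half-lines $H$ with endpoint $\mu$ has the following property.

> $(\ast)$ $H$ has weight at least $(1+\gamma)n/2$, and the median remains in $H$ if only agents outside $H$ change their reports.

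When $\gamma n$ is an integer, this is Mechanism 2 of [5]. The lower median also satisfies $(\ast)$ and may be used instead. As usual, the tie-breaking conventions (the upper or lower median, and the map $g$) are fixed before the reports are seen. This matters only for incentives.

**Lemma 1** *Let $y$ be the output of Mechanism 1, and let $z\ne y$ be a candidate.*

*(a) At least $(1-\gamma)n/2$ agents support $y$ against $z$.*

*(b) If $d(\hat o,z)<d(y,z)$, in particular if $\hat o=z$, then at least $(1+\gamma)n/2$ agents do so.*

*(c) Agents who strictly prefer $z$ to $y$ cannot jointly change the output to $z$. Thus the mechanism is GSP.*

*Proof* We use only $(\ast)$, so by symmetry we may assume $y<z$. Since $y$ is a nearest candidate to $\mu$, we have $\mu\le(y+z)/2$. Hence every agent in $H=(-\infty,\mu]$ supports $y$ against $z$.

(a) The weight of $H$ is at least $(1+\gamma)n/2$, and at most $\gamma n$ of it comes from the prediction.

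(b) The hypothesis gives $\hat o>y$. If $\hat o\le\mu$, then $\hat o$ would be a candidate nearer to $\mu$ than $y$. So $\hat o\notin H$, and all the weight of $H$ comes from agents.

(c) These agents lie outside $H$, so the new median is at most $\mu$. Either it equals $\mu$, or it is strictly nearer to $y$ than to $z$. In neither case is the output $z$. □

All our lower bounds use the candidates $M=\{-1,1\}$. For $0<k<n$, let $P_k$ be the set of profiles in which the first $k$ locations are negative and the others are positive.

**Lemma 2** *Let $M=\{-1,1\}$ and fix the prediction. In either game, an SP mechanism is constant on $P_k$.*

*Proof* Suppose that two profiles in $P_k$ differ only in the location of one agent and have different outputs. She strictly prefers the same candidate at both locations, so at one of them she gains by reporting the other. Thus moving one agent within $P_k$ never changes the output, and any two profiles in $P_k$ are joined by such moves. □

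### 3.1 Maximum Cost

For $\gamma=1-1/n$, the median $\mu$ is the point of $[\min_i x_i,\max_i x_i]$ nearest to $\hat o$, and we obtain Mechanism 1 of [5]. The following theorem recovers Theorems 1 and 2 of [5] and the lower bound of [10].

**Theorem 1** *Under the maximum cost, Mechanism 1 with $\gamma=1-1/n$ is $\min\{1+\delta,3\}$-approximate when the prediction error is at most $\delta$. It is 1-consistent and 3-robust. For $n\ge2$, no deterministic SP mechanism has robustness below 3.*

*Proof* Assume $y\ne o$, and note that $MC(y)\le OPT+d(y,o)$. By Lemma 1(a), some agent supports $y$ against $o$. Then (1) gives $d(y,o)\le2\,OPT$, which proves 3-robustness.

If $d(y,o)\le d(\hat o,o)$, then $MC(y)\le(1+\delta)OPT$. Otherwise, Lemma 1(b) gives at least $n-\frac12$ supporters. So all agents support $y$ against $o$, and $y$ is optimal.

For the lower bound, let $y$ be the constant output on $P_1$. Put the agents on the side of $y$ at $\varepsilon y$, for small $\varepsilon>0$, and the others at $-2y$. Then $MC(y)=3$ and $MC(-y)=1+\varepsilon$. □

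### 3.2 Social Cost

The two guarantees of the Main Theorem are values of one decreasing function:
$$\rho(s)=\frac2s-1,\qquad \rho\Big(\frac{1+\gamma}2\Big)=\frac{3-\gamma}{1+\gamma},\qquad \rho\Big(\frac{1-\gamma}2\Big)=\frac{3+\gamma}{1-\gamma}.$$

**Lemma 3** *If at least $sn$ agents support $y$ against $z$, where $0<s\le1$, then $T(y)\le\rho(s)\,T(z)$. Equality holds if $sn$ agents are at $(y+z)/2$ and the others are at $z$.*

*Proof* In the difference $T(y)-T(z)$, a supporter contributes at most $0$ and any other agent at most $d(y,z)$. By (1), a supporter contributes at least $d(y,z)/2$ to $T(z)$. Therefore
$$T(y)-T(z)\le(1-s)\,n\,d(y,z)\le\frac{2(1-s)}{s}\,T(z).\tag{2}$$
Both steps are equalities for the stated profile. □

**Theorem 2** *For every $\gamma\in[0,1)$, Mechanism 1 is anonymous and GSP. Under the social cost, it is $\frac{3-\gamma}{1+\gamma}$-consistent and $\frac{3+\gamma}{1-\gamma}$-robust.*

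*Proof* Anonymity is immediate, and GSP is Lemma 1(c). If $y\ne o$, apply Lemma 3 with $z=o$. Lemma 1(a) always allows $s=\frac{1-\gamma}2$, and Lemma 1(b) allows $s=\frac{1+\gamma}2$ when $\hat o=o$. □

The equality case of Lemma 3 shows that this trade-off cannot be improved.

**Theorem 3** *Let $\gamma\in[0,1)$ and $M=\{-1,1\}$. Suppose that a deterministic SP mechanism is $\alpha$-consistent and $\beta$-robust under the social cost for every $n$. If $\alpha<\frac{3-\gamma}{1+\gamma}$, then $\beta\ge\frac{3+\gamma}{1-\gamma}$.*

*Proof* Take $n\ge2$, $k=\lfloor(1+\gamma)n/2\rfloor$ and $\hat o=1$. Then $0<k<n$, and by Lemma 2 the mechanism has a constant output $y$ on $P_k$. Let $s$ be the fraction of agents on the side of $y$. Put these agents at $\varepsilon y$ and the others at $-y$. As $\varepsilon\downarrow0$, this profile tends to the equality case of Lemma 3, so
$$T(y)/T(-y)\to\rho(s)>1.$$
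In particular, $-y$ is the unique optimum for small $\varepsilon$.

If $y=-1$, the prediction is correct, so $\alpha\ge\rho(k/n)\ge\rho(\frac{1+\gamma}2)$, contrary to assumption. Hence $y=1$ and $\beta\ge\rho(1-k/n)$. This tends to $\rho(\frac{1-\gamma}2)$ as $n\to\infty$. □

The same lemmas handle inexact predictions. The next bound sharpens the bound $\min\{\frac{3-\gamma}{1+\gamma}+\delta,\frac{3+\gamma}{1-\gamma}\}$ of [5, Theorem 6]. In particular, small errors do not weaken the consistency guarantee at all.

**Theorem 4** *Under the social cost, if $\gamma\in[0,1)$ and the prediction error is at most $\delta$, then the approximation ratio of Mechanism 1 is at most*
$$\min\left\{\max\left\{\frac{3-\gamma}{1+\gamma},\ 1+\frac{1+\gamma}2\,\delta\right\},\ \frac{3+\gamma}{1-\gamma}\right\}.$$

*Proof* The last term is the robustness bound. Assume $y\ne o$. If $d(\hat o,o)<d(y,o)$, Lemmas 1(b) and 3 bound the ratio by $\frac{3-\gamma}{1+\gamma}$. Otherwise $n\,d(y,o)\le\delta\cdot OPT$. Then Lemma 1(a) and the first step of (2) give $T(y)-T(o)\le\frac{1+\gamma}2\,\delta\cdot OPT$. □

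## 4 Single Obnoxious Facility Location Game

We now let the agents prefer distant locations. No further ratio estimate is needed.

### 4.1 Minimum Utility

Lemma 2 gives the impossibility result of [10] and [5, Theorem 7].

**Theorem 5** *For $n\ge2$, no deterministic SP mechanism has bounded robustness under the minimum utility.*

*Proof* Let $y$ be the constant output on $P_1$. Put the agents on the side of $y$ at $y$, and the others at $-2y$. Then $MU(y)=0$ and $MU(-y)=1$. □

### 4.2 Social Utility

Since $T$ is convex, its maximum over $M$ is attained at $a$ or $b$. As in [5], the prediction is therefore taken from $\{a,b\}$. We assume $a<b$, since otherwise there is only one outcome. Write $\bar a=b$ and $\bar b=a$. For a mechanism $f$ on the candidates $\{a,b\}$, define
$$f^*(\mathbf x,p)=\overline{f(\mathbf x,\bar p)}\qquad\text{for }p\in\{a,b\}.$$
Since $f^{**}=f$, this operation is a bijection on mechanisms.

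**Lemma 4** *On the candidates $\{a,b\}$, each of the following properties holds for $f$ in the facility location game under the social cost if and only if it holds for $f^*$ in the obnoxious game under the social utility: anonymity, SP, GSP, $\alpha$-consistency and $\beta$-robustness.*

*Proof* Anonymity is clear. For $y,z\in\{a,b\}$,
$$d(x_i,z)<d(x_i,y)\iff d(x_i,\bar z)>d(x_i,\bar y).$$
So a misreport benefits the same agents under $f(\cdot,\bar p)$ as under $f^*(\cdot,p)$, which settles SP and GSP.

For every $c\ge1$,
$$T(y)\le c\min\{T(a),T(b)\}\iff T(y)\le c\,T(\bar y)\iff\max\{T(a),T(b)\}\le c\,T(\bar y).$$
Thus $y$ is $c$-approximate in the first game exactly when $\bar y$ is $c$-approximate in the second. This settles robustness. Taking $c=1$ shows that correct predictions also correspond to each other, which settles consistency. □

> **Mechanism 2**
>
> **Input:** Reports $\mathbf x$; candidates $M$; a prediction $\hat o\in\{a,b\}$; $\gamma\in[0,1)$.
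> **Output:** A location in $\{a,b\}$.
>
> Let $f$ be Mechanism 1 on the candidates $\{a,b\}$, with $g(\frac{a+b}2)=a$.
> **return** $f^*(\mathbf x,\hat o)$.

In other words, the agents at or to the left of $\frac{a+b}2$ vote for $b$, the others vote for $a$, and $\hat o$ receives $\gamma n$ extra votes. The majority wins, with ties going to $a$. This is exactly Mechanism 3 of [5].

**Theorem 6** *Let $\gamma\in[0,1)$. Under the social utility, Mechanism 2 is anonymous, GSP, $\frac{3-\gamma}{1+\gamma}$-consistent and $\frac{3+\gamma}{1-\gamma}$-robust. Moreover, if a deterministic SP mechanism is $\alpha$-consistent and $\beta$-robust for every $n$, and $\alpha<\frac{3-\gamma}{1+\gamma}$, then $\beta\ge\frac{3+\gamma}{1-\gamma}$.*

*Proof* Replacing $M$ by $\{a,b\}$ does not change $OPT$, so the first claim follows from Theorem 2 and Lemma 4. For the second, let $h$ be the given mechanism on $M=\{-1,1\}$. By Lemma 4, Theorem 3 applies to $h^*$ with the same $\alpha$ and $\beta$. □

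## 5 Conclusions and Open Problems

For deterministic mechanisms on the line, the optimal trade-off under the two sum objectives has a single source. An outcome supported against the optimum by a fraction $s$ of the agents has worst-case ratio $2/s-1$. A prediction of weight $\gamma n$ raises the guaranteed fraction from $\frac12$ to $\frac{1+\gamma}2$ when it is correct, and can lower it to $\frac{1-\gamma}2$ when it is wrong. The obnoxious game inherits these bounds by an exchange of outcomes. Our argument does not address two natural questions.

1. Lemma 4 fails for lotteries: a fair coin between $a$ and $b$ is 2-approximate for the social utility, but has unbounded ratio for the social cost. Is there another reduction between the randomized versions of the two games?
2. The exchange relies on having only two relevant outcomes. Does it have a useful analogue for two facilities, or in other metric spaces?
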